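\documentclass[12pt,journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\onecolumn
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{The Size of a Bit to Gaussian Mapping for Many Users with Rational Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $M$ users observes one component of a discrete source and maps it to a channel input. We ask how small the source can be if the inputs are to be within $\epsilon$ of a given jointly Gaussian law. This is the number of product densities needed to approximate a Gaussian density. Let $L=\ln(1/\epsilon)$. For a generic covariance matrix, the usual method of discretizing a factor model needs $L^{M-O(\sqrt M)}$ terms. For every fixed covariance matrix with rational entries we construct a mixture of $O(L^{M/2}\log L)$ product densities, and a signed sum of $O(L^{M/2})$. The exponent $M/2$ is optimal when $M$ is even and the cross-covariance of some two halves of the users is nonsingular. We also show that non-negative weights can be expensive. For equal negative correlations a signed sum needs $\Theta(L)$ terms, while a mixture needs $\Omega(L^{(M-1)/2})$.
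\end{abstract}

\section{Introduction and Survey}\label{sec:intro}
This paper is about the generation of jointly Gaussian channel inputs by users who observe correlated discrete data and cannot communicate. A finite source can produce dependent Gaussian inputs only approximately. We study how fast the source must grow as the error goes to zero.

The question comes from joint source-channel coding on a Gaussian multiple access channel (GMAC). The scheme of Cover, El Gamal and Salehi \cite{ces} turns dependence among the sources into dependence among the inputs. To use it on a GMAC, Rajesh, Sharma and Varshneya \cite{rsv} introduced a `bit to Gaussian mapping'. It rests on their Lemma 4: by the Stone-Weierstrass theorem, a Gaussian density in any dimension is a uniform limit of finite sums of products of one dimensional Gaussian densities. They point out two shortcomings. The coefficients may be negative, whereas a coding scheme needs probabilities. Also, the lemma does not say how well one can do with a given number of terms. Both matters are left to a numerical search. We address them analytically. As in the coding scheme of \cite{rsv}, the individual factors need not be Gaussian.

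We now review the related work. Throughout, $\epsilon$ is the permitted error and $L=\ln(1/\epsilon)$.

A mixture of product densities is a shared random variable that makes the users conditionally independent. Wyner \cite{wyner} found the per-letter rate of such a variable for approximate generation of long blocks, and Yu \cite{yu} treats exact generation of blocks of Gaussian pairs. Li and El Gamal \cite{li} showed that a single log-concave vector can be generated exactly from a shared variable of finite entropy. They use dyadic cubes of decreasing size, and in their Gaussian example they observe a power law tail for the shared variable. These works are mainly concerned with rate and entropy. Our concern is cardinality at high accuracy.

In one dimension, a Gaussian is approximated by $O(L)$ translates of a narrower Gaussian (\cite{gv},~\cite{wv}). Ma, Wu and Yang \cite{mwy} proved the matching lower bound by a rank argument. The method extends to $M$ dimensions through factor analysis. One writes the covariance matrix as a diagonal matrix plus a matrix of rank $k$ and discretizes the $k$ common factors, which gives $O(L^k)$ terms. For a generic covariance matrix $k>M-\sqrt{2M}$ (\cite{led},~\cite{shapiro}). This is the best general bound that we know how to obtain from earlier work.

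In numerical analysis the number of terms in a signed sum of products is called the separation rank \cite{bm}. Rohrbach, Dolgov, Grasedyck and Scheichl \cite{rdgs} showed that $O(L^r)$ terms separate a Gaussian density across one cut of the coordinates, where $r\le M/2$ is the rank of the cross-covariance. This bounds the tensor-train ranks, but it does not give a short sum that separates all the coordinates at once. A similar gap, between cut rank and vertex cover number, appears in the bounds on the tensor rank of graph states \cite{heb}.

Our contributions are the following. For rational covariance matrices, and for a somewhat larger class, we show that $O(L^{M/2})$ terms separate all $M$ coordinates. With an extra factor of $\log L$ the terms can be made non-negative. For even $M$ and a generic matrix in this class, a single cut already needs $\Omega(L^{M/2})$ terms. Thus the exponent is exactly $M/2$, which for large $M$ is about half of that given by factor analysis. The construction also gives exact generation from a countable source with a stretched exponential tail. Finally, for $M\ge4$ we exhibit Gaussian densities for which non-negativity raises the exponent from $1$ to at least $(M-1)/2$.

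Section~\ref{sec:main} states the main results and Section~\ref{sec:special} treats special cases. Section~\ref{sec:scheme} describes the mapping and its rates on the GMAC. Open questions are collected in Section~\ref{sec:concl}. The main theorem is proved in Appendix A, the converse and the special cases in Appendix B, and the lemmas in Appendix C.

\section{Generation of jointly Gaussian inputs from a discrete source}\label{sec:main}
Let $M\ge2$, let $K$ be a positive definite $M\times M$ matrix, and let $f$ be the density of $\mathcal N(0,K)$. A finite source $(U_1,\dots,U_M)$ has distribution $P$. User $l$ observes $U_l$ and draws its input $X_l$ from a density $f_l(\cdot|U_l)$, using private randomness. The inputs then have the density
\begin{equation}\label{eq:map}
g(x)=\sum_{u}P(u)\prod_{l=1}^M f_l(x_l|u_l).
\end{equation}
We are free to choose both the source and the maps. The number of terms in \eqref{eq:map} is the number of joint values that the source takes.

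We measure the error in $L^p(\R^M)$ for a fixed $p\in[1,\infty]$. This covers total variation, the uniform error of \cite[Lemma 4]{rsv}, and the squared error minimized in \cite[Section IV-A]{rsv}. All asymptotic statements are for $\epsilon\to0$ with $M$, $K$ and $p$ fixed. The positive constants $c$ and $C$ may depend on these and may change from line to line.

\emph{Definition}: $N_\pm(\epsilon)$ is the least number of functions $\prod_l g_l(x_l)$, with real $g_l\in L^p(\R)$, whose sum is within $\epsilon$ of $f$. $N_+(\epsilon)$ is the least number of product probability densities that have a convex combination within $\epsilon$ of $f$.

Thus $N_\pm\le N_+$, and $N_+$ is the least number of joint values of a source that achieves error $\epsilon$ in \eqref{eq:map}.

\emph{Definition}: $K$ is \emph{commensurable} if there is a positive diagonal matrix $S$ such that the off-diagonal entries of $SK^{-1}S$ are integers.

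Every $K$ with rational entries is commensurable. Our main result is the following.

\begin{theorem}\label{th:main}
Let $K$ be commensurable. Then

(1) $N_\pm(\epsilon)=O(L^{M/2})$.

(2) There is a source with $O(L^{M/2}\log L)$ joint values and $O(L\log L)$ letters per user, and a mapping \eqref{eq:map}, such that $\|f-g\|_p\le\epsilon$ and $g\le(1+\epsilon)f$. In particular $N_+(\epsilon)=O(L^{M/2}\log L)$.
\end{theorem}
\emph{Proof}: Given in Appendix A.\done

For the converse, let $K_{A,A^c}$ be the cross-covariance between a set $A$ of users and its complement, and put
\[
r(K)=\max_A\,\rank K_{A,A^c}.
\]
Outside the zero set of one minor of $K$ we have $r(K)=\lfloor M/2\rfloor$. The next bound follows from the standard singular value argument.

\begin{theorem}\label{th:conv}
For every $K$, $N_\pm(\epsilon)=\Omega(L^{r(K)})$. Also, if $X_l$ is not independent of the other coordinates under $f$, then user $l$ needs $\Omega(L)$ letters in any mapping \eqref{eq:map} with error $\epsilon$.
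\end{theorem}
\emph{Proof}: Given in Appendix B.\done

\begin{corollary}\label{cor:main}
Let $M$ be even, let $K$ be commensurable, and let $r(K)=M/2$. Then
\[
N_\pm(\epsilon)=\Theta(L^{M/2}),\qquad cL^{M/2}\le N_+(\epsilon)\le CL^{M/2}\log L.
\]
\end{corollary}

Under these assumptions the source of Theorem~\ref{th:main} is optimal up to a factor $O(\log L)$ in its number of joint values and in every one of its alphabets.

The proof of Theorem~\ref{th:main} has two parts. First, the interaction term of $f$ is interpolated on a grid in $\mathbb C^M$ on which its values are roots of unity of square order. An exact identity then reduces about $L^M$ terms to about $L^{M/2}$. Commensurability is needed for this identity. Second, the signs are removed by working on cubes of increasing size. The correction from one size to the next is so small that a little mass, held back at the previous step, makes it non-negative.

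Our factors are not Gaussian densities. Hence the upper bounds do not apply to the literal form of \cite[Lemma 4]{rsv}, although the lower bounds do. For $p<\infty$ each factor can be replaced by a finite Gaussian mixture, as in the coding scheme of \cite{rsv}. This leaves the source unchanged and increases the $L^p$ error by an arbitrarily small amount.

\subsection{Extension to exact generation}
A countable source can remove the error altogether.

\begin{theorem}\label{th:exact}
If $K$ is commensurable, then $f=\sum_{\nu\ge1}w_\nu\pi_\nu$ almost everywhere, where the $\pi_\nu$ are product probability densities, $w_\nu\ge0$, and for $N\ge2$,
\[
\sum_{\nu>N}w_\nu\le C\exp\big(-c\,(N/\log N)^{2/M}\big).
\]
For any non-diagonal $K$, every representation of $f$ as a countable mixture of product densities has $\sum_{\nu>N}w_\nu\ge c\exp(-CN^{1/r(K)})$.
\end{theorem}
\emph{Proof}: Given in Appendix A.\done

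\subsection{Example}
Symmetric matrices of corank $s$ have codimension $s(s+1)/2$, and diagonal matrices have $M$ parameters. So for $K$ outside a proper algebraic set, the corank $s$ of $K-D$ satisfies $s(s+1)\le2M$ for every diagonal $D$ (\cite{led},~\cite{shapiro}). Take such a $K$ with rational entries and with $r(K)=\lfloor M/2\rfloor$. These matrices are dense among all covariance matrices.

For $M=8$ the rank of $K-D$ is at least $5$. By Proposition~\ref{pr:factor} below, discretizing a factor model needs $\Omega(L^5)$ terms, while Corollary~\ref{cor:main} gives the exponent $4$. For $M=100$ the two exponents are $87$ and $50$.

\section{Special Cases}\label{sec:special}

\subsection{Translates of one Gaussian product density}
The classical method cannot be improved by a better choice of nodes and weights. The following is a multivariate form of the bounds in \cite{wv} and \cite{mwy}.

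\begin{proposition}\label{pr:factor}
Fix a positive diagonal matrix $D$ and let $k=\rank(K-D)$. A linear combination of translates of the $\mathcal N(0,D)$ density that is within $\epsilon$ of $f$ has $\Omega(L^k)$ terms. If $K-D$ is positive semidefinite, a convex combination of $O(L^k)$ translates suffices.
\end{proposition}
\emph{Proof}: Given in Appendix B.\done

\subsection{Gauss-Markov inputs}
Let $K_{lm}=\rho^{|l-m|}$ for any real $\rho$ with $0<|\rho|<1$, and let $M$ be even. Then $K^{-1}$ is tridiagonal, and its entries next to the diagonal are equal and nonzero. So $K$ is commensurable. The block of $K^{-1}$ between the odd and the even users is triangular and nonsingular, which gives $r(K)=M/2$ by \eqref{eq:block} below. Hence $N_+(\epsilon)=L^{M/2+o(1)}$.

On the other hand, $\rank(K-D)=\rank(D^{-1}-K^{-1})\ge M-1$ for every positive diagonal $D$. Thus translates of a fixed Gaussian product density need $\Omega(L^{M-1})$ terms.

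\subsection{Equally correlated inputs}
Let $K$ have unit diagonal and all other entries equal to $\rho$. This matrix is commensurable for every admissible $\rho$. The sign of $\rho$ decides whether non-negative weights are costly.

\begin{theorem}\label{th:equi}
If $0<\rho<1$, both $N_\pm(\epsilon)$ and $N_+(\epsilon)$ are $\Theta(L)$. If $-1/(M-1)<\rho<0$, then
\[
N_\pm(\epsilon)=\Theta(L),\qquad cL^{(M-1)/2}\le N_+(\epsilon)\le CL^{M/2}\log L .
\]
\end{theorem}
\emph{Proof}: Given in Appendix B.\done

So for $M\ge4$ a short signed sum cannot in general be converted into a coding scheme of comparable size.

\section{Discrete Sources over a Gaussian MAC}\label{sec:scheme}
We now build the mapping. Rescaling the coordinates preserves products and changes norms by a constant factor. For commensurable $K$ we may therefore assume that
\begin{equation}\label{eq:norm}
f(x)=\Phi(x)e^{Q(x)},\qquad \Phi(x)=\prod_l\phi_l(x_l),\qquad Q(x)=\sum_{l<m}b_{lm}x_lx_m .
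\end{equation}
Here the $\phi_l$ are Gaussian functions and $B=(b_{lm})$ is a symmetric integer matrix with zero diagonal. Note that $Q(x+y)=Q(x)+y^TBx+Q(y)$. Put $H=1+\sum_{l,m}|b_{lm}|$. For complex vectors $z$ and $z'$,
\[
|(Bz)_l|\le H\|z\|_\infty,\qquad |z^TBz'|\le H\|z\|_\infty\|z'\|_\infty,\qquad |Q(z)|\le H\|z\|_\infty^2 .
\]

A \emph{decomposition} of a function on a cube is an identity
\[
\varphi(x)=\sum_{\nu=1}^N w_\nu\prod_l u_{\nu,l}(x_l),\qquad |u_{\nu,l}|\le1 .
\]
Its \emph{size} is $N$ and its \emph{weight} is $\sum_\nu|w_\nu|$. Its \emph{width} is the largest number of distinct factors used in one coordinate. All three are subadditive. Given a complex decomposition of $\varphi$, we can split every factor into its real and imaginary parts. This gives a real decomposition of $\re\varphi$, with size and weight multiplied by at most $2^M$ and width by at most $2$. For a function of one variable, $\|\cdot\|$ denotes the supremum over the relevant side of the cube.

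The first lemma is the source of the exponent $M/2$. It uses the index splitting familiar from the fast Fourier transform \cite{ct} and from Gauss sums with a square modulus.

\begin{lemma}\label{le:split}
Let $q$ be a positive integer and $\zeta=e^{2\pi i/q^2}$. Let $v_{l,k}$, $k\in\Z$, be bounded functions, of which only finitely many are nonzero. Then
\[
\sum_{k\in\Z^M}\zeta^{Q(k)}\prod_l v_{l,k_l}(x_l)
\]
has a complex decomposition of size at most $q^M$, width at most $q^2$ and weight at most $\prod_l\sum_k\|v_{l,k}\|$.
\end{lemma}
\emph{Proof}: Given in Appendix C.\done

To obtain roots of unity from the real function $e^Q$, we interpolate along the direction $\omega=e^{i\pi/4}$.

\begin{lemma}\label{le:interp}
Let $n\ge1$, $h>0$, and let $\ell_0,\dots,\ell_{n-1}$ be the Lagrange polynomials for the nodes $\omega hk$, $0\le k<n$. Then $\sum_k\sup_{|y|\le nh}|\ell_k(y)|\le(4e)^n$. If $\lambda\in\mathbb C$, $|\lambda|h\le1$ and $|y|\le nh$, then
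\[
\Big|e^{\lambda y}-\sum_k\ell_k(y)e^{\lambda\omega hk}\Big|\le(15|\lambda|h)^n .
\]
\end{lemma}
\emph{Proof}: Given in Appendix C.\done

Let $q_0$ be a positive integer and $\delta=\sqrt{2\pi}/q_0$. For each level $j\ge0$ put
\[
q_j=2^jq_0,\qquad n_j=4^j,\qquad h_j=2^{-j}\delta,\qquad t_j=n_jh_j=2^j\delta .
\]
Then $h_j^2=2\pi/q_j^2$, $t_jh_j=\delta^2$ and $t_j^2=\delta^2n_j$. Let $\ell_{j,k}$ be the polynomials of Lemma~\ref{le:interp} for $(n_j,h_j)$, and let $\zeta_j=e^{2\pi i/q_j^2}$. Since $Q(\omega h_jk)=2\pi iQ(k)/q_j^2$, the tensor product interpolant of $e^Q$ is
\begin{equation}\label{eq:G}
G_j(y)=\sum_{k\in\{0,\dots,n_j-1\}^M}\zeta_j^{Q(k)}\prod_l\ell_{j,k_l}(y_l).
\end{equation}
In particular $G_0=1$. To compare two consecutive levels, define for $d\in\{0,t_j\}^M$
\[
\Pi_d(y)=e^{-Q(d)-y^TBd},\qquad \Delta_{j,d}(y)=\Pi_d(y)\,G_{j+1}(y+d)-G_j(y).
\]

\begin{lemma}\label{le:step}
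There is a constant $C_0$, depending only on $B$, such that the following hold for all $j$, $d$ and $q_0$ with $H\delta^2\le1/30$.

(1) $|G_j-e^Q|\le(C_0\delta^2)^{n_j}$ on $[-t_j,t_j]^M$.

(2) On $[0,t_j)^M$ the function $\re\Delta_{j,d}$ has a real decomposition of size at most $M2^Mq_{j+1}^M$, width at most $2Mq_{j+1}^2$ and weight at most $(C_0\delta^2)^{n_j}$.
\end{lemma}
\emph{Proof}: Given in Appendix C.\done

Part (2) is the main step. Subtracting the decompositions of $G_{j+1}$ and $G_j$ would give the right size, but with large terms that nearly cancel. We need an exact identity in which the terms themselves are small. Then the signs can be absorbed by the device used to show that quantum states near the identity are separable \cite{braun}.

\begin{lemma}\label{le:pos}
Let $\varphi$ have a real decomposition of size $N$, width $W$ and weight at most $\eta$. Then $\eta+\varphi$ has a decomposition of size at most $2^{M-1}N+1$ and width at most $2W+1$, in which all coefficients and all factors are non-negative.
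\end{lemma}
\emph{Proof}: Given in Appendix C.\done

\subsection{A coding scheme}
Fix $q_0$ so large that $H\delta^2\le1/30$ and $C_0\delta^2\le1/4$. The cubes of level $j$ are $\xi+[0,t_j)^M$ with $\xi\in t_j\Z^M$. On the cube with corner $\xi$ define
\begin{equation}\label{eq:F}
P_\xi(x)=e^{Q(\xi)+(x-\xi)^TB\xi},\qquad F_j(x)=P_\xi(x)\big[\re G_j(x-\xi)-2^{-n_j}\big].
\end{equation}
The function $P_\xi$ is a positive product, and $e^{Q(x)}=P_\xi(x)e^{Q(x-\xi)}$. So $F_j$ is a piecewise approximation of $e^Q$ on $\R^M$, from which a small amount has been held back. We show in Appendix A that
\begin{equation}\label{eq:series}
f=\Phi F_0+\sum_{j\ge0}\Phi\,(F_{j+1}-F_j),
\end{equation}
and that on each cube of level $j$ the difference $F_{j+1}-F_j$ is a sum of $O(2^{jM})$ non-negative products.

The scheme keeps the terms of $\Phi F_0$ and of the first $J$ differences that are supported in $[-t_J,t_J)^M$, where $4^J$ is of order $L$. The source selects one of these terms with probability proportional to its integral. The letter $U_l$ names the $l$th factor of the selected term, normalized to be a density, and user $l$ draws $X_l$ from this density.

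\subsection{Rates on the channel}
Let $Y=X_1+\dots+X_M+Z$, where $Z$ is independent zero mean Gaussian noise of fixed positive variance. The relaxed conditions of \cite[Section IV]{rsv} involve the quantities $I(X_A;Y|X_{A^c})$. When $A$ contains all the users, this is the unrelaxed sum rate term.

For the density $g$ of Theorem~\ref{th:main}, each of these quantities is within $O(\epsilon L)$ of its Gaussian value. To see this, note that $(1+\epsilon)f-g$ lies between $0$ and $2f$ and has integral $\epsilon$. Splitting at $|x|^2=CL$ shows that the second moments of $g$ and $f$ differ by $O(\epsilon L)$. The conditional differential entropy of $Y$ given $X_{A^c}$ under $g$ equals $-E_g[\ln f(Y|X_{A^c})]$ minus a conditional relative entropy. The first term is an affine function of the second moments. The second lies in $[0,\ln(1+\epsilon)]$, by the chain rule and data processing.

The relaxed conditions are strict inequalities and are continuous in $K$. So if a positive definite covariance matrix satisfies them, a nearby rational one also does.

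\section{Conclusions}\label{sec:concl}
For commensurable $K$, a source with $O(L^{M/2}\log L)$ joint values generates $\mathcal N(0,K)$ within $\epsilon$. The exponent cannot be lowered when $M$ is even and $r(K)=M/2$.

Three questions remain. Our constants grow with the integers $b_{lm}$, so the proof does not pass to arbitrary real $K$ by a limit, and we do not know the exponent there. For odd $M$ with $r(K)=(M-1)/2$, and in Theorem~\ref{th:equi}, the upper and lower exponents differ by $1/2$. Finally, we do not know whether the factor $\log L$ is ever necessary.

\appendices
\section{Proof of Theorems \ref{th:main} and \ref{th:exact}}
We use the normalization \eqref{eq:norm} and the value of $q_0$ fixed in Section~\ref{sec:scheme}. Let $\Omega_J=[-t_J,t_J)^M$ for $J\ge1$. Since $f$ is Gaussian and $t_J^2=\delta^24^J$,
\begin{equation}\label{eq:tail}
\|f\,\mathbf 1_{\Omega_J^c}\|_p\le Ce^{-c4^J}.
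\end{equation}

\emph{Signed sums}: By \eqref{eq:G} and Lemma~\ref{le:split}, the function $\mathbf 1_{\Omega_J}\Phi\re G_J$ is a sum of at most $2^Mq_J^M=O(2^{JM})$ real products. By Lemma~\ref{le:step}(1) and \eqref{eq:tail}, its distance from $f$ is at most $4^{-n_J}\|\Phi\|_p+Ce^{-c4^J}$. This is at most $\epsilon$ for some $J$ with $4^J=O(L)$, which proves part (1).

\emph{Non-negativity}: Take a cube of level $j$ with corner $\xi$. It lies in a cube of level $j+1$ with corner $\xi-d$, where $d\in\{0,t_j\}^M$. Write $n=n_j$ and $y=x-\xi$. Then
\[
P_{\xi-d}(x)/P_\xi(x)=e^{Q(y)-Q(y+d)}=\Pi_d(y).
\]
Hence \eqref{eq:F} gives
\begin{equation}\label{eq:diff}
F_{j+1}(x)-F_j(x)=P_\xi(x)\Big[2^{-n}+\re\Delta_{j,d}(y)-16^{-n}\Pi_d(y)\Big].
\end{equation}
The function $\Pi_d$ is a single product, and on $[0,t_j)^M$ it is at most $e^{2Ht_j^2}\le2^n$. By Lemma~\ref{le:step}(2), the sum of the last two terms in the bracket has a real decomposition of size $O(2^{jM})$, width $O(4^j)$ and weight at most $4^{-n}+8^{-n}\le2^{-n}$. By Lemma~\ref{le:pos}, the whole bracket has a non-negative decomposition of size $O(2^{jM})$ and width $O(4^j)$. We fix one such decomposition for each pair $(j,d)$. Also, $F_0=P_\xi/2$ is a single positive product on each cube of level $0$.

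\emph{Convergence}: On a cube of level $j$ we have $|Q(y)|\le Ht_j^2\le n/30$, and so $P_\xi\le e^{n/30}e^Q$. Lemma~\ref{le:step}(1) gives
\[
|F_j-e^Q|\le(4^{-n}+2^{-n})P_\xi\le2e^{-n/2}e^Q .
\]
Thus $F_j$ increases to $e^Q$, which proves \eqref{eq:series}. Put $g_J=\mathbf 1_{\Omega_J}\Phi F_J$. Then
\begin{equation}\label{eq:err}
0\le f-g_J\le\big(2e^{-n_J/2}+\mathbf 1_{\Omega_J^c}\big)f .
\end{equation}
So both $\|f-g_J\|_p$ and $\|f-g_J\|_1$ are at most $Ce^{-c4^J}$. It follows that for some $J$ with $4^J=O(L)$, the density $g=g_J/\int g_J$ satisfies $\|f-g\|_p\le\epsilon$ and $g\le(1+\epsilon)f$.

\emph{Number of joint values}: For $j\le J$ the set $\Omega_J$ is a union of $2^{(J+1-j)M}$ cubes of level $j$. The indicator of a cube and the functions $\Phi$ and $P_\xi$ are all products. Hence $g_J$ is a sum of at most
\[
2^{(J+1)M}+\sum_{j<J}2^{(J+1-j)M}\,O(2^{jM})=O(J2^{JM})=O(L^{M/2}\log L)
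\]
non-negative products. We discard those with integral zero.

\emph{Number of letters}: Up to a positive constant, the $l$th factor of a term of level $j$ is
\[
\phi_l(x_l)\,e^{(B\xi)_lx_l}\,\mathbf 1_{[\xi_l,\xi_l+t_j)}(x_l)\,u(x_l-\xi_l).
\]
Here $u$ is the constant $1$, or a factor of one of the $2^M$ decompositions fixed for this level. So there are $O(4^j)$ choices of $u$. The numbers $\xi_l/t_j$ and $(B\xi)_l/t_j$ are integers of magnitude $O(2^{J-j})$. Each level therefore contributes $O(4^{J-j}4^j)=O(4^J)$ normalized factors, and the total is $O(J4^J)=O(L\log L)$. This proves part (2).

\emph{Exact generation}: Every term of $g_J$ is also a term of $g_{J+1}$. List the terms of \eqref{eq:series} so that, for each $J$, those of $g_J$ come first. By \eqref{eq:err}, the mass that remains after $CJ2^{JM}$ terms is at most $Ce^{-c4^J}$. For large $N$, the largest $J$ with $CJ2^{JM}\le N$ satisfies $4^J\ge c(N/\log N)^{2/M}$. This gives the upper bound in Theorem~\ref{th:exact}.

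For the lower bound, the first $N$ terms of any representation are at $L^1$ distance $\sum_{\nu>N}w_\nu$ from $f$. The claim follows from Theorem~\ref{th:conv} with $p=1$.\done

\section{Proofs of the converse and of the special cases}
We begin with two observations.

\emph{Smoothing}: Let $T$ multiply a function by $e^{-|x|^2/2}$ and then convolve it with the $\mathcal N(0,I)$ density. By the inequalities of H\"older and Young, $T$ is bounded from $L^p$ to both $L^2$ and $L^\infty$, and its outputs are continuous. It acts on each coordinate separately. So it preserves products, products across a cut, and non-negativity. The function $\gamma=Tf$ is a multiple of the Gaussian density with covariance $K'=(K^{-1}+I)^{-1}+I$.

For any positive definite $K$,
\begin{equation}\label{eq:block}
(K^{-1})_{A,A^c}=-(K_{A,A})^{-1}K_{A,A^c}(K^{-1})_{A^c,A^c}.
\end{equation}
Thus inversion preserves the rank of an off-diagonal block, and so does adding $I$. The $(A,A^c)$ blocks of $K$, $K'$ and $K'^{-1}$ therefore have the same rank.

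\emph{One cut}: Let $\Gamma(u,v)$ be the exponential of a negative definite quadratic form in two groups of variables, whose mixed block has rank $r$. We claim that
\begin{equation}\label{eq:cut}
\Big\|\Gamma-\sum_{\nu=1}^Na_\nu(u)b_\nu(v)\Big\|_2\le C\epsilon\quad\Longrightarrow\quad N=\Omega(L^r).
\end{equation}
Make invertible linear changes of $u$ and of $v$ separately. Then $\Gamma$ becomes a product of $r$ kernels $\exp(-u_s^2/2-v_s^2/2+\theta_su_sv_s)$, with $0<\theta_s<1$, and of Gaussian functions of the remaining single variables. For the orthonormal Hermite functions $\mathsf H_k$, Mehler's formula states that
\[
\sum_{k\ge0}\mu^k\mathsf H_k(x)\mathsf H_k(y)=\frac1{\sqrt{\pi(1-\mu^2)}}\exp\Big(-\frac{(1+\mu^2)(x^2+y^2)-4\mu xy}{2(1-\mu^2)}\Big).
\]
Choose $\mu_s\in(0,1)$ with $2\mu_s/(1+\mu_s^2)=\theta_s$. The nonzero singular values of the kernel $\Gamma$ are then a constant times $\prod_s\mu_s^{k_s}$, with integers $k_s\ge0$. At least $cL^r$ of them exceed $C\epsilon$. Under the hypothesis of \eqref{eq:cut}, the $(N+1)$th singular value is at most $C\epsilon$. This proves the claim.

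{\bf Proof of Theorem \ref{th:conv}}: Apply $T$ to the approximation, and use \eqref{eq:cut} for $\gamma$ with $u=x_A$ and $v=x_{A^c}$. The best choice of $A$ gives the first statement. For the second, take $A=\{l\}$. Grouping the terms of \eqref{eq:map} by $u_l$ leaves one product across this cut for each letter of user $l$.\done

{\bf Proof of Proposition \ref{pr:factor}}: Let $g$ be a combination of $N$ translates. The operator $T$ sends each translate to a multiple of a translate of the $\mathcal N(0,D')$ density, where $D'=(D^{-1}+I)^{-1}+I$. Inverting two matrices preserves the rank of their difference, so $\rank(D'^{-1}-K'^{-1})=k$. Put
\[
w(u,v)=\exp\big(u^TD'^{-1}v-C|u|^2-C|v|^2\big),
\]
with $C$ so large that the exponent is negative definite. In $w(u,v)(Tg)(u+v)$ the mixed terms of every exponent cancel. So this function is a sum of $N$ products $a_\nu(u)b_\nu(v)$. Its $L^2$ distance from $w(u,v)\gamma(u+v)$ is at most $\|w\|_2\|T(f-g)\|_\infty=O(\epsilon)$. The latter function has mixed block $D'^{-1}-K'^{-1}$, and \eqref{eq:cut} gives $N=\Omega(L^k)$.

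For the upper bound write $K-D=VV^T$, where $V$ has $k$ columns. With $\phi_D$ and $\phi_I$ the centered Gaussian densities of covariance $D$ and $I$,
\[
f(x)=\int_{\R^k}\phi_D(x-Vs)\phi_I(s)\,ds .
\]
The integrand is $f(x)$ times a Gaussian density in $s$ whose covariance does not depend on $x$. By Poisson summation, the Riemann sum over $\tau^{-1}\Z^k$ has relative error at most $Ce^{-c\tau^2}$, uniformly in $x$. Dropping the nodes with $\|s\|_\infty>\tau$ and normalizing the weights costs another $Ce^{-c\tau^2}$ in $L^p$. There remain $O(\tau^{2k})$ nodes, and $\tau^2=O(L)$ suffices.\done

{\bf Proof of Theorem \ref{th:equi}}: Here $r(K)=1$, so $N_+\ge N_\pm=\Omega(L)$. For $\rho>0$, Proposition~\ref{pr:factor} with $D=(1-\rho)I$ gives $N_+=O(L)$.

Now let $\rho<0$. The upper bound on $N_+$ is Theorem~\ref{th:main}. With $z=\sum_lx_l$ we have $f(x)=Ce^{-\alpha|x|^2-\theta z^2}$ for some $\alpha,\theta>0$. Poisson summation gives
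\[
\sum_{s\in\Z}e^{-\theta(z+s\tau)^2}=\frac1\tau\sqrt{\frac\pi\theta}\,\sum_{k\in\Z}e^{-\pi^2k^2/(\theta\tau^2)}\prod_le^{2\pi ikx_l/\tau}.
\]
For $\tau\ge1$ keep the terms with $|k|\le\tau^2$. Their sum is real, is bounded by $C$ everywhere, and is within $Ce^{-c\tau^2}$ of $e^{-\theta z^2}$ when $|z|\le\tau/2$. When $|z|>\tau/2$ we have $|x|>\tau/(2\sqrt M)$. After multiplication by $Ce^{-\alpha|x|^2}$ the $L^p$ error is therefore at most $Ce^{-c\tau^2}$. Taking $\tau^2=O(L)$ and splitting the factors into real and imaginary parts gives $N_\pm=O(L)$.

The lower bound on $N_+$ is a weighted form of the rectangle argument for non-negative rank \cite{yann}. The eigenvalue of $K$ on the all-ones vector is smaller than its other eigenvalue, and the same holds for $K'$. Hence
\[
\gamma(x)=Ce^{-\alpha'|x|^2-\theta'(\sum_lx_l)^2},\qquad \alpha',\theta'>0 .
\]
Let $g$ be a mixture of $N$ products within $\epsilon$ of $f$. Then $Tg=\sum_{\nu\le N}\pi_\nu$ with non-negative products $\pi_\nu$, and $|Tg-\gamma|\le C\epsilon$ everywhere. On the cube $\|x\|_\infty\le c\sqrt L$, with $c$ small, it follows that
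\[
\gamma/2\le\sum_\nu\pi_\nu\le2\gamma .
\]

Let $\Lambda$ be the set of integer points of this cube whose coordinates sum to zero. Then $|\Lambda|=\Omega(L^{(M-1)/2})$. For $x,y\in\Lambda$, the coordinatewise maximum $x\vee y$ and minimum $x\wedge y$ lie in the cube, and their coordinate sums are $\pm\|x-y\|_1/2$. Since $\pi_\nu$ is a product,
\[
\pi_\nu(x)\pi_\nu(y)=\pi_\nu(x\vee y)\pi_\nu(x\wedge y)\le4\gamma(x\vee y)\gamma(x\wedge y)=4\gamma(x)\gamma(y)e^{-\theta'\|x-y\|_1^2/2}.
\]
Let $y$ maximize $\pi_\nu/\gamma$ on $\Lambda$. Then $\pi_\nu(x)/\gamma(x)\le2e^{-\theta'\|x-y\|_1^2/4}$ for all $x\in\Lambda$, and so $\sum_{x\in\Lambda}\pi_\nu(x)/\gamma(x)\le C$. Summing over $\nu$ gives $|\Lambda|/2\le CN$.\done

\section{Proofs of the Lemmas in Section \ref{sec:scheme}}

{\bf Proof of Lemma \ref{le:split}}: Write $k=a+qs$ with $a\in\{0,\dots,q-1\}^M$ and $s\in\Z^M$. Then $Q(k)=Q(a)+q\,s^TBa+q^2Q(s)$, and $Q(s)$ is an integer. So the sum equals
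\[
\sum_a\zeta^{Q(a)}\prod_lV_{l,a_l,(Ba)_l}(x_l),\qquad V_{l,\alpha,\beta}=\sum_{s\in\Z}e^{2\pi i\beta s/q}\,v_{l,\alpha+qs}.
\]
There are $q^M$ terms. The function $V_{l,\alpha,\beta}$ depends on $\beta$ only modulo $q$, so each coordinate uses at most $q^2$ factors. Finally $\|V_{l,\alpha,\beta}\|\le\sum_s\|v_{l,\alpha+qs}\|$. Normalizing the nonzero factors and summing over $a$ gives the bound on the weight.\done

{\bf Proof of Lemma \ref{le:interp}}: The point $y$ is within $2nh$ of every node. Hence $|\ell_k(y)|\le(2n)^{n-1}/(k!\,(n-1-k)!)$. The sum of these bounds is $4^{n-1}n^n/n!\le(4e)^n$.

The interpolation error equals $\prod_k(y-\omega hk)$ times a divided difference of order $n$. By the Hermite-Genocchi formula, that difference is at most $1/n!$ times the largest modulus of the $n$th derivative on the disc of radius $nh$. So the error is at most
\[
(2nh)^n\,\frac{|\lambda|^ne^{|\lambda|nh}}{n!}\le(2e^2|\lambda|h)^n\le(15|\lambda|h)^n .
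\]
\done

{\bf Proof of Lemma \ref{le:step}}: Write $n=n_j$ and $t=t_j$, so that $Ht^2\le n/30$. In this proof $C$ depends only on $B$, and not on $q_0$ or $j$. Since $n\ge1$, constant factors and powers of $n$ can be absorbed into $C^n$. Let $e_\lambda(y)=e^{\lambda y}$, and let $\mathcal I$ be interpolation at level $j$:
\[
(\mathcal I\varphi)(y)=\sum_{k=0}^{n-1}\ell_{j,k}(y)\,\varphi(\omega h_jk).
\]
We use repeatedly that $Q$ is affine in each variable. If $z_m=0$ and the $m$th entry of $z$ is replaced by $y$, then $e^Q$ takes the value $e^{Q(z)}e_\lambda(y)$ with $\lambda=(Bz)_m$.

(1) We have
\[
G_j-e^Q=\sum_{m=1}^M\big(\mathcal I^{\otimes(m-1)}\otimes(\mathcal I-\mathrm{Id})\otimes\mathrm{Id}^{\otimes(M-m)}\big)e^Q .
\]
At a point $y\in[-t,t]^M$, the $m$th term is a linear combination of numbers $e^{Q(z)}(\mathcal Ie_\lambda-e_\lambda)(y_m)$, with $z_m=0$, $\|z\|_\infty\le t$ and $|\lambda|\le Ht$. By Lemma~\ref{le:interp}, each such number has modulus at most $e^n(15H\delta^2)^n$, and the coefficients have total modulus at most $(4e)^{nM}$. This proves (1).

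(2) Write $h=h_{j+1}$, $q=q_{j+1}$, $\zeta=\zeta_{j+1}$ and $\beta=Bd$. Note that $4nh=2t$ and $th=\delta^2/2$. For $y\in[0,t)$ define
\[
(\mathcal J_l\varphi)(y)=\sum_{k=0}^{4n-1}\ell_{j+1,k}(y+d_l)\,e^{\beta_l(\omega hk-d_l-y)}\,\varphi(\omega hk-d_l).
\]
Since $Q(z)+\beta^Tz=Q(z+d)-Q(d)$, applying $\mathcal J_1\otimes\dots\otimes\mathcal J_M$ to $e^Q$ gives $\Pi_d(y)G_{j+1}(y+d)$. Therefore
\begin{equation}\label{eq:tele}
\Delta_{j,d}=\sum_{m=1}^M\big(\mathcal I^{\otimes(m-1)}\otimes(\mathcal J_m-\mathcal I)\otimes\mathcal J_{m+1}\otimes\dots\otimes\mathcal J_M\big)e^Q .
\end{equation}
Fix $m$. We will bring the $m$th term to the form of Lemma~\ref{le:split}.

\emph{The coordinates $l\ne m$}: Because $h_j=2h$, the operator acting on coordinate $l$ can be written as
\[
\varphi\mapsto\sum_{k=0}^{4n-1}\chi_{l,k}\,\varphi(o_l+\omega hk),
\]
where $o_l=0$ for $l<m$ and $o_l=-d_l$ for $l>m$. By Lemma~\ref{le:interp} and the bound $|\beta_l(\omega hk-d_l-y)|\le4Ht^2\le n$, the functions $\chi_{l,k}$ satisfy $\sum_k\|\chi_{l,k}\|\le C^n$.

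Put $o_m=0$. For an integer vector $k$ with $k_m=0$ and $z=o+\omega hk$,
\[
e^{Q(z)}=e^{Q(o)}\zeta^{Q(k)}\prod_{l\ne m}e^{\omega hk_l(Bo)_l},\qquad (Bz)_m=\lambda_{(Bk)_m},
\]
where $\lambda_s=(Bo)_m+\omega hs$. Define
\[
v_{l,k}=e^{\omega hk(Bo)_l}\chi_{l,k}\quad(l\ne m,\ 0\le k<4n),\qquad \psi_s=(\mathcal J_m-\mathcal I)e_{\lambda_s},
\]
and let $v_{l,k}=0$ for other $k$. The $m$th term of \eqref{eq:tele} is then
\begin{equation}\label{eq:mth}
e^{Q(o)}\sum_{k:\,k_m=0}\zeta^{Q(k)}\,\psi_{(Bk)_m}(y_m)\prod_{l\ne m}v_{l,k_l}(y_l).
\end{equation}
Here $e^{Q(o)}\le e^n$. Also $|hk(Bo)_l|\le2Ht^2\le n$, so $\sum_k\|v_{l,k}\|\le C^n$.

\emph{The coordinate $m$}: Only integers $s$ with $|s|\le4Hn$ contribute to \eqref{eq:mth}, and for these $|\lambda_s|\le3Ht$. Lemma~\ref{le:interp} at level $j$ gives $\|\mathcal Ie_{\lambda_s}-e_{\lambda_s}\|\le(45H\delta^2)^n$. Next, with $\lambda'=\lambda_s+\beta_m$,
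\[
(\mathcal J_me_{\lambda_s}-e_{\lambda_s})(y)=e^{-\beta_my-\lambda'd_m}\Big[\sum_k\ell_{j+1,k}(y+d_m)e^{\lambda'\omega hk}-e^{\lambda'(y+d_m)}\Big].
\]
We have $|\lambda'|\le4Ht$ and $|y+d_m|\le t_{j+1}$. By Lemma~\ref{le:interp} at level $j+1$, the modulus of this expression is at most $e^{5Ht^2}(30H\delta^2)^{4n}\le e^n(30H\delta^2)^n$. Hence $\|\psi_s\|\le(C\delta^2)^n$.

Since $q_0^2=2\pi/\delta^2>2H$, we have $q^2=4nq_0^2>8Hn$. So the integers $s$ with $|s|\le4Hn$ are distinct modulo $q^2$. Define
\[
v_{m,\kappa}=\frac1{q^2}\sum_{|s|\le4Hn}\zeta^{-\kappa s}\psi_s\quad(0\le\kappa<q^2),
\]
and let $v_{m,\kappa}=0$ for other $\kappa$. Fourier inversion gives $\psi_s=\sum_\kappa\zeta^{\kappa s}v_{m,\kappa}$ for $|s|\le4Hn$. Moreover
\[
\sum_\kappa\|v_{m,\kappa}\|\le\sum_{|s|\le4Hn}\|\psi_s\|\le(C\delta^2)^n ,
\]
with no dependence on $q$.

\emph{Conclusion}: Substitute this expansion of $\psi_s$ in \eqref{eq:mth}. The exponent of $\zeta$ becomes $Q(k)+\kappa(Bk)_m$. This is the value of $Q$ at $k$ with its $m$th entry replaced by $\kappa$. So \eqref{eq:mth} equals
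\[
e^{Q(o)}\sum_{k\in\Z^M}\zeta^{Q(k)}\prod_{l=1}^Mv_{l,k_l}(y_l).
\]
By Lemma~\ref{le:split} it has a decomposition of size at most $q^M$, width at most $q^2$ and weight at most $(C\delta^2)^n$. Summing over $m$ and taking the real part proves (2).\done

{\bf Proof of Lemma \ref{le:pos}}: For real $w\ne0$,
\[
|w|+w\prod_lu_l=\frac{|w|}{2^{M-1}}\sum_{\substack{\sigma\in\{-1,1\}^M\\ \sigma_1\cdots\sigma_M=\operatorname{sgn}w}}\ \prod_l(1+\sigma_lu_l).
\]
Indeed, over these sign vectors the product of any nonempty proper subset of the $\sigma_l$ has mean zero. Apply this identity to each term of $\varphi$, and add the constant $\eta-\sum_\nu|w_\nu|\ge0$. After normalization the factors are $1$ and $(1\pm u_{\nu,l})/2$, which take values in $[0,1]$.\done

\end{document}
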